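# Source Conditions Determine the Bandwidth of Kernel Adversarial Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel adversarial estimators of a function defined by a conditional moment restriction converge at polynomial rates under a source condition. That condition is usually read as a smoothness requirement, yet it involves a kernel whose bandwidth the analyst chooses. We ask for how many bandwidths a given nonzero solution on a compact domain can satisfy it. For Gaussian and rational quadratic kernels the answer is at most one, whatever the exponent and the operator. For Matérn kernels, smooth densities and solutions that are not identically zero on the boundary, the answer is at most one at integer orders and a discrete set at other orders. For a constant solution it is none. We then prove that, for sufficiently smooth densities, the source condition is necessary for any polynomial rate, throughout the range of penalties covered by existing theory. With analytic densities, Matérn estimators learn even a constant no faster than logarithmically. Finally, we show that a bandwidth shrinking with the sample size restores polynomial rates under a source condition that involves no kernel.

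## 1 Introduction

Instrumental variable, proximal and shadow variable methods all require solving an integral equation whose operator is an unknown conditional expectation. Adversarial estimators solve it through a game against a class of test functions. They are especially convenient when both players use a reproducing kernel Hilbert space (RKHS) and are penalized by its norm (Dikkala et al., 2020; Mastouri et al., 2021; Ghassami et al., 2022).

Olivas-Martinez and Rotnitzky (2025), hereafter OR, bound the root mean squared error (RMSE) of the kernel regularized adversarial stabilized (KRAS) estimator under a source condition. They compare it with the kernel maximal moment restriction (KMMR) estimator and with the $L^2$-penalized (LRAS) estimator of Bennett et al. (2023). A central point of their comparison is that the KRAS and KMMR source conditions involve the kernel as well as the conditional expectation.

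The data generating law does not depend on the analyst's bandwidth. If the source condition expressed only smoothness, a sufficiently smooth solution should satisfy it over an interval of bandwidths, perhaps with a varying exponent. We show that on compact domains this is false for the standard kernel families. We also show that the estimators themselves lose their rate when the condition fails, and we give a remedy.

Section 2 defines the estimators. Section 3 counts the bandwidths at which the source condition can hold. Section 4 gives lower bounds on the error, and Section 5 treats shrinking bandwidths. Section 6 relates the results to earlier work, and Section 7 discusses their limits. All proofs are in the appendices.

## 2 Estimators and Source Condition

We observe $n$ independent copies of $(Y,R,W,Z)$, with $|R|\le1$, and wish to solve
$$\mathcal Th(Z):=\mathbb E\{Rh(W)\mid Z\}=\mathbb E(Y\mid Z).$$
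The support $\mathcal W\subset\mathbb R^d$ of $W$ is compact and has nonempty interior. Let $\mathcal H$ be the RKHS of a continuous kernel $K$ on $\mathcal W$, and put $\varepsilon_h=Y-Rh(W)$. Throughout, $h_0\in\mathcal H$ is a solution and $\mathbb E(\varepsilon_{h_0}^2\mid Z)$ is bounded. We write $\|\cdot\|_2$ for $L^2$ norms under the data generating law and $\mathbb E_n$ for the empirical mean. Constants $c,C$ do not depend on $n$.

The critic space $\mathcal G$ is the RKHS of a continuous kernel bounded by one, with Gram matrix $\mathbf G$ at $Z_1,\dots,Z_n$. Both estimators have the form
$$\hat h=\arg\min_{\|h\|_{\mathcal H}\le B}\ \hat L(h)+\lambda\|h\|_{\mathcal H}^2,\qquad \hat L(h)=\frac1n\sum_{i,j}\Pi_{ij}\,\varepsilon_{h,i}\,\varepsilon_{h,j},\tag{1}$$
where $\|h_0\|_{\mathcal H}\le B\le\infty$. KMMR uses $\Pi=\mathbf G/n$. KRAS uses $\Pi=\mathbf G(\mathbf G+n\lambda_{\mathcal G}I)^{-1}$ or, equivalently,
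$$\hat L(h)=\max_{g\in\mathcal G}\ \mathbb E_n\{2\varepsilon_hg(Z)-g(Z)^2\}-\lambda_{\mathcal G}\|g\|_{\mathcal G}^2.\tag{2}$$
In both cases $0\preceq\Pi\preceq I$, and $\Pi$ depends only on the $Z_i$.

Let $\eta_j$ be the eigenvalues of the critic's integral operator $T_{\mathcal G}$. Let $\delta_n\in[n^{-1/2},n^{-1/4}]$ satisfy the usual critical radius inequality $\sum_j\min(\delta_n^2,\eta_j)\le n\delta_n^4$. For KRAS with $\lambda_{\mathcal G}\ge\delta_n^2$, Jensen's inequality gives
$$\mathbb E\operatorname{tr}\Pi\le\sum_j\frac{\eta_j}{\eta_j+\lambda_{\mathcal G}}\le n\delta_n^2.\tag{3}$$

Let $A:\mathcal H\to L^2(P_Z)$ be the restriction of $\mathcal T$. Its adjoint is $A^*v=\mathbb E\{v(Z)\mu(Z)\}$, where $\mu(z)=\mathbb E\{RK(\cdot,W)\mid Z=z\}$. The source condition is
$$h_0\in\operatorname{Range}(A^*A)^{\beta/2}\quad\text{for some }\beta>0.\tag{S}$$
This is Assumption 3 of OR. Their Assumption 4 is the same condition transported to $L^2$ by an isometry. The KMMR source condition replaces $A^*A$ with $A^*T_{\mathcal G}A\preceq A^*A$. By the Heinz inequality it implies (S) with exponent $\min(\beta,1)$. Every restriction that we derive from (S) therefore applies to all three conditions.

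We consider three families of kernels $K(w,\tilde w)$, written in terms of $x=w-\tilde w$:

* **Gaussian:** $\exp(-x^\top Sx/2)$, with $S$ positive definite.
* **Rational quadratic:** $(1+|x|^2/\ell^2)^{-p}$, with $p>0$ fixed and bandwidth $\ell>0$.
* **Matérn:** $(2\pi)^{-d}\int e^{i\xi^\top x}(1+\ell^2|\xi|^2)^{-s}d\xi$, with bandwidth $\ell>0$ and fixed order $s>d/2$, $s\ge1$.

## 3 Bandwidths at Which the Source Condition Holds

### 3.1 Gaussian and Rational Quadratic Kernels

The first result places no restriction on the operator. In particular, $W$ and $Z$ may share components.

**Theorem 1.** *A function $h_0\not\equiv0$ satisfies (S) for at most one Gaussian kernel. For each $p$, it satisfies (S) for at most one rational quadratic bandwidth.*

The exponent $\beta$ may depend on the bandwidth and may be arbitrarily small. When the integral equation has a unique solution, bounds based on (S) thus apply at one bandwidth at most. When it has several, any two bandwidths at which (S) holds must select different solutions.

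### 3.2 Matérn Kernels

Here we need two assumptions on the design. Shared covariates are treated in Corollary 2.

**Assumption 1.** $\mathcal W$ is the closure of a bounded open convex set $\Omega$, on which $W$ has a density bounded above and away from zero. Moreover, $\mathcal Th(z)=\int_\Omega q_z(w)h(w)\,dw$ with $\sup_z\|q_z\|_\Omega<\infty$.

Here $\|\cdot\|_\Omega$ is the Lebesgue $L^2(\Omega)$ norm. When $R=1$, $q_z$ is the conditional density of $W$ given $Z=z$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, and define
$$a_k=\sup_z\inf_{P\in\mathcal P_k}\|q_z-P\|_\Omega,\qquad k_n=\min\{k\ge2:a_k\le n^{-2}\}.$$

**Assumption 2.** For Matérn kernels, $\log k_n=o(\log n)$. For the other two families, $k_n\log k_n=o(\log n)$.

The Matérn version says that $a_k$ decays faster than every power of $k$. By Jackson's theorem it holds if each derivative of $q_z$ is bounded uniformly in $z$. If $R=1$ and the joint density is positive and analytic on a closed rectangle, as for a truncated normal law, then $k_n=O(\log n)$.

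For every $\ell$, the Matérn RKHS is the Sobolev space $H^s(\Omega)$. Only its norm changes with $\ell$. That norm is $\|E_\ell h\|_\ell$, where $\|f\|_\ell^2=\langle f,(1-\ell^2\Delta)^sf\rangle_{L^2(\mathbb R^d)}$ and $E_\ell h$ is the extension of $h$ to $\mathbb R^d$ that minimizes $\|\cdot\|_\ell$. Define the set of *compatible bandwidths*
$$\Lambda(h)=\{\ell>0:\ E_\ell h\in H^{s+\lfloor s\rfloor}(\mathbb R^d)\}.$$
For example, let $s=1$ and $\Omega=(0,1)$. The minimal extension decays exponentially outside $\Omega$. For smooth $h$, compatibility means that the extension has no kinks, that is, $\ell h'(0)=h(0)$ and $\ell h'(1)=-h(1)$.

**Theorem 2.** *Under Assumptions 1 and 2, if $h_0$ satisfies (S) for the Matérn kernel with bandwidth $\ell$, then $\ell\in\Lambda(h_0)$. Moreover, the following hold for every nonzero $h\in H^s(\Omega)$.*

1. *If $s$ is an integer, then $\Lambda(h)$ has at most one element, unless the extension of $h$ by zero belongs to $H^{2s}(\mathbb R^d)$.*
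2. *If $h$ is not identically zero on $\partial\Omega$, then $\Lambda(h)\cap(0,M]$ is finite for every $M$.*
3. *If a nonzero differential operator with constant coefficients and order at most $s$ annihilates $h$ on $\Omega$, then $\Lambda(h)$ is empty.*

Part 3 excludes constants and every function that does not depend on one of its arguments. For $s\ge2$ it also excludes affine functions and additive functions of two or more arguments.

**Remark 1.** If $\beta\ge1$, then $h_0=A^*v=\int_\Omega K(\cdot,w)F(w)\,dw$ with $F\in L^2(\Omega)$ whenever $W$ has a bounded density. Compatibility then follows from Lemma 7(d), with no smoothness assumption on the operator.

## 4 Lower Bounds on the Error at a Fixed Bandwidth

Call a possibly data-dependent penalty $\lambda$ *admissible* if, for some $a>0$ and with probability tending to one,
$$\lambda\ge n^{a-1}(1+\operatorname{tr}\Pi).\tag{4}$$
The RMSE bound of OR contains the term $\delta_n^2/\lambda$. By (3), every tuning for which that bound is polynomially small is admissible. Some restriction of this kind is unavoidable: if $R=1$ and $Y=h_0(W)$, letting $\lambda\to0$ can give plain interpolation.

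Our lower bounds require nothing further of the critic. For upper bounds we use the following closeness condition. It holds when $\mathcal G$ is a Matérn space on a rectangle and $q_z(w)$ is smooth in $(z,w)$.

**Assumption 3.** For all $u\in L^2(\Omega)$, $\mathcal Tu\in\mathcal G$ and $\|\mathcal Tu\|_{\mathcal G}\le C\|u\|_\Omega$.

**Theorem 3.** *Fix a kernel in any of the three families and suppose Assumptions 1 and 2 hold.*

1. *Let $\hat h$ be a KRAS or KMMR estimator with an admissible penalty. If $\liminf_nP(\|\hat h-h_0\|_2\le n^{-b})>0$ for some $b>0$, then (S) holds.*
2. *Conversely, suppose Assumption 3 holds and (S) holds with $\beta\le1$. Then KRAS with $\lambda_{\mathcal G}=\delta_n^2$ and $\lambda=\delta_n^{2/(1+\beta)}$ has RMSE $O_p(\delta_n^{\beta/(1+\beta)})$.*

Part 2 is the rate of OR, included to complete the equivalence. Part 1 turns the results of Section 3 into statements about the estimators.

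**Corollary 1.** *Let $R=1$ and suppose Assumptions 1–3 hold. Consider the Gaussian family, a rational quadratic family, or a Matérn family of integer order. Choose any member $K_0$ and let $h_0=\mathbb EK_0(\cdot,W)$. With $K_0$, KRAS attains RMSE $O_p(\delta_n^{1/2})$. With any other member whose RKHS contains $h_0$, no admissible penalty gives RMSE $O_p(n^{-b})$ for any $b>0$.*

For Matérn kernels there is also a quantitative bound. It holds simultaneously over tuning parameters, so it covers cross-validation and oracle selection within the stated ranges.

**Theorem 4.** *Consider Matérn kernels under Assumptions 1 and 2. Let $h_0\in H^{2s+1}(\Omega)$, let $J\subset(0,\infty)$ be compact and disjoint from $\Lambda(h_0)$, and fix $a>0$. There are $c>0$ and $C_s<\infty$, the latter depending only on $s$, such that for KRAS and for KMMR*
$$P\Big\{\|\hat h-h_0\|_2\ge c\,k_n^{-C_s}\ \text{ for all }\ell\in J\text{ and all }\lambda\text{ satisfying (4)}\Big\}\to1.$$
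*In particular, if $k_n=O(\log n)$, the RMSE is at least a multiple of $(\log n)^{-C_s}$.*

The obstruction persists when $W=(W',X)$ and $Z=(Z',X)$ share covariates.

**Corollary 2.** *Let $W'$ take values in $\overline\Omega$, with $\Omega$ bounded, open and convex, and let its density given $X$ be bounded away from zero on $\Omega$. Suppose $\mathcal Th(z)=\int_\Omega q_z(w')h(w',x)\,dw'$, where $\sup_z\|q_z\|_\Omega<\infty$ and $q$ satisfies Assumption 2. Use the product of a Matérn kernel in $w'$, with bandwidth $\ell$, and any continuous kernel in $x$. If either (S) or the hypothesis of Theorem 3(1) holds, then $\ell$ is compatible with $\mathbb E\{\phi(X)h_0(\cdot,X)\}$ for every bounded $\phi$.*

*In particular, neither holds at any bandwidth if $h_0$ is a nonzero function of $X$ alone, or if $h_0=f(W')+g(X)$ with $g(X)$ nonconstant.*

In proximal inference, the first case arises when $Y$ is independent of the proxies given the treatment and covariates $X$. The outcome bridge $\mathbb E(Y\mid X)$ is then an ordinary regression, yet these estimators do not learn it at a polynomial rate.

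## 5 Error Bounds with a Shrinking Bandwidth

As $\ell\to0$, the Matérn norm approaches $\|\cdot\|_\Omega$ and the boundary loses its influence. Let $\Sigma=\mathbb E(q_Z\otimes q_Z)$ act on $L^2(\Omega)$, so that $\langle u,\Sigma u\rangle_\Omega=\|\mathcal Tu\|_2^2$. Consider the condition
$$h_0\in\operatorname{Range}\Sigma^{\beta/2},\qquad 0<\beta\le1.\tag{5}$$
It involves no kernel. For uniform $W$ it is the LRAS source condition.

**Theorem 5.** *Suppose Assumptions 1–3 and (5) hold. Use KRAS with a Matérn kernel of bandwidth $\ell_n\le1$, with $\lambda_{\mathcal G}=\delta_n^2=o(\lambda_n)$, and with $n\lambda_n\ell_n^d\ge n^a$ for some $a>0$. Then*
$$\|\hat h-h_0\|_2^2+\lambda_n^{-1}\|\mathcal T(\hat h-h_0)\|_2^2=O_p\big(\delta_n^2/\lambda_n+\lambda_n^\beta+\ell_n\big).$$

For $a\in(0,1)$, take $\lambda_n=\max\{\delta_n^{2/(1+\beta)},n^{-(1-a)/(1+d\beta)}\}$ and $\ell_n=\lambda_n^\beta$. The RMSE is then $O_p(\lambda_n^{\beta/2})$, a polynomial rate in every dimension. If $d=1$ and $n\delta_n^2\ge n^a$, the RMSE is $O_p(\delta_n^{\beta/(1+\beta)})$ and the weak error $\|\mathcal T(\hat h-h_0)\|_2$ is $O_p(\delta_n)$. These are the LRAS rates.

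**Example 1.** Let $R=1$ and let $(W,Z)\in[-1,1]^2$ have the heat kernel density
$$\tfrac14\sum_{k\ge0}(2k+1)e^{-\tau k(k+1)}L_k(w)L_k(z),\qquad\tau>0,$$
where $L_k$ are the Legendre polynomials. The marginals are uniform, $\mathcal T$ is injective, and $k_n=O(\sqrt{\log n})$. With a Matérn critic, Assumptions 1–3 hold for all three families, so Corollary 1 applies.

Now take $h_0\equiv1$. This is an eigenfunction of $\Sigma$, so (5) holds with $\beta=1$. By Theorems 2 and 4, Matérn KRAS converges no faster than a power of $1/\log n$ at every fixed bandwidth and admissible penalty. By Theorem 5, the choice $\ell_n=\lambda_n=\delta_n$ gives RMSE $O_p(\delta_n^{1/2})$.

## 6 Contrasting the Results with Earlier Analyses

### 6.1 Kernel Estimators of Conditional Moment Models

Source conditions built from the kernel and the operator appear in Singh et al. (2019), Mastouri et al. (2021), Park et al. (2024) and OR, in each case as sufficient conditions for a given kernel. Meunier et al. (2024) and Baquet and Van Bever (2026) obtain rates under link conditions, which compare the operator with the kernel. Minimax lower bounds, such as those of Chen and Reiss (2011), concern the hardest member of a class. Theorems 3 and 4 concern a single law, which may be one that other estimators handle at a polynomial rate.

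OR conjecture that the slower rates of KRAS relative to LRAS are intrinsic. Example 1 confirms that such a gap exists at fixed bandwidths and can be as large as logarithmic versus polynomial. It also shows that shrinking the bandwidth can close the gap.

OR also note that the LRAS analysis needs the whole $L^2$ Tikhonov path to stay in an RKHS ball, and they regard this as the more stringent assumption. For Matérn spaces, uniform $W$ and smooth densities, the ranking is reversed. Under (5), each $(\Sigma+\lambda)^{-1}\Sigma h_0$ has a source element of norm at most that of $h_0$. The first step in the proof of Theorem 5 then bounds the path in every Sobolev norm. The path condition is therefore automatic, whereas (S) is exceptional.

### 6.2 Regularization and Approximation Theory

Several underlying ideas are classical. Smooth densities make power-type source conditions demand very smooth solutions (Dunker et al., 2014). Sobolev penalties bring boundary conditions that limit rates (Rice and Rosenblatt, 1983; Neubauer, 1988). In noiseless interpolation, such hidden conditions govern superconvergence (Schaback, 2018; Karvonen et al., 2025), and Wenzel and Santin (2026) connect superconvergence with the choice of shape parameter for finitely smooth kernels. We do not claim the existence of these boundary conditions, or their dependence on the norm, as new.

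Our contribution is to count the possible bandwidths for every positive source exponent, including for analytic and nonlocal kernels, and to show that all polynomial rates can be lost elsewhere. Converse theorems for Tikhonov regularization (Neubauer, 1997) use a known operator and measure error in the penalty norm. Theorem 3 allows an estimated operator and data-dependent penalties, and assumes convergence only in $L^2$. Its proof uses Bernstein's telescoping argument.

## 7 Discussion

On compact domains, the source condition ties the solution to the bandwidth, and additional smoothness of the solution does not remove the tie. The domain matters: for periodic Matérn kernels and an injective convolution operator on a torus, trigonometric polynomials satisfy (S) at every bandwidth.

Several questions remain. We have not determined which discrete sets occur in Theorem 2 at noninteger orders. For Gaussian and rational quadratic kernels, Theorem 3 needs very smooth densities, and with rougher ones a polynomial rate may hold without (S). We do not know whether the dependence on $d$ in Theorem 5 can be removed. Finally, our lower bounds concern the nuisance function. They limit justifications of root-$n$ inference that rely on polynomial RMSE, but they do not show that debiased estimators of functionals must fail.

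## Appendix A. Proofs of the Results in the Main Text

We may assume $\beta\le1$ in (S). Under Assumption 1, put $\mathcal KF=\int_\Omega K(\cdot,w)F(w)\,dw$. Then $\mu(z)=\mathcal Kq_z$ and $\langle\mathcal KF,u\rangle_{\mathcal H}=\langle F,u\rangle_\Omega$. We use three standard facts.

* **(F1)** For $P\in\mathcal P_k$, $\|\nabla P\|_\Omega\le Ck^2\|P\|_\Omega$ (Markov's inequality; Ditzian, 1992).
* **(F2)** Given a real cube $Q$ and a bounded set $V\subset\mathbb C^d$, there is $D>1$ with $\sup_V|P|\le D^{k+1}\|P\|_{L^2(Q)}$ for all polynomials of degree at most $k$. This follows by expanding in Legendre polynomials.
* **(F3)** Extension by zero is bounded from $H^1(\Omega)$ to $H^{1/4}(\mathbb R^d)$, and $\|f\|_{H^t(\Omega)}\le C\|f\|_\Omega^{1-t/t'}\|f\|_{H^{t'}(\Omega)}^{t/t'}$ for $0<t<t'$ (McLean, 2000, Chapter 3 and Appendix B).

### Proof of Theorem 1

*Gaussian kernels.* Put $y=S^{1/2}w$. The functions $e_\gamma=y^\gamma e^{-|y|^2/2}/\sqrt{\gamma!}$, indexed by multi-indices, form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann, 2008, Section 4.4). Since $\mathcal W$ is compact, there is $\rho\ge1$ with
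$$\|Ae_\gamma\|_2\le\sup_{\mathcal W}|e_\gamma|\le\min\{1,\rho^{|\gamma|}/\sqrt{\gamma!}\}.$$
Lemma 1 gives $|\langle h_0,e_\gamma\rangle_{\mathcal H}|\le C(t\|Ae_\gamma\|_2+t^{-\beta})$ for all $t\ge1$. Optimizing over $t$ gives the bound $C\|Ae_\gamma\|_2^\theta$, where $\theta=\beta/(1+\beta)$. Hence
$$f_S(w):=h_0(w)e^{w^\top Sw/2}=\sum_\gamma c_\gamma y^\gamma,\qquad|c_\gamma|\le C\rho^{|\gamma|}(\gamma!)^{-(1+\theta)/2}.$$
Thus $f_S$ extends to an entire function of order at most $2/(1+\theta)<2$.

Suppose (S) also holds for $S'\ne S$. Then $f_S=f_{S'}e^{w^\top(S-S')w/2}$ on an open set, and hence on $\mathbb C^d$. Restrict to a complex line $w_0+\zeta v$ with $h_0(w_0)\ne0$ and $v^\top(S-S')v\ne0$. On this line, $f_S$ and $f_{S'}$ are nonzero entire functions of order below two with the same zeros. By Hadamard's factorization theorem, their ratio is the exponential of an affine function of $\zeta$. This contradicts the nonzero quadratic term.

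*Rational quadratic kernels.* The spectral density is $\psi_\ell(\xi)=c_\ell|\xi|^\nu\mathsf K_\nu(\ell|\xi|)$, where $\nu=p-d/2$ and $\mathsf K_\nu$ is the modified Bessel function (Wendland, 2005, Chapters 6 and 8). Each $f\in\mathcal H$ has a representation
$$f(w)=\int e^{i\xi^\top w}m_f(\xi)\psi_\ell(\xi)\,d\xi,\qquad\|f\|_{\mathcal H}^2=\int|m_f|^2\psi_\ell.$$
Since $\psi_\ell$ decays exponentially, the integral is real analytic on $\mathbb R^d$. The values of $f$ on $\mathcal W$ therefore determine $m_f\psi_\ell$.

We show that (S) makes $m_{h_0}$ entire. Taking differences in Lemma 1 gives $h_0=\sum_{j\ge0}A^*v_j$ with $\|v_j\|_2\le C2^j$ and $\|A^*v_j\|_{\mathcal H}\le C2^{-j\beta}$. The function
$$m_j(\xi):=m_{A^*v_j}(\xi)=\mathbb E\{v_j(Z)Re^{-i\xi^\top W}\}$$
is entire. Its $L^2$ norm on $Q=[-1,1]^d$ is at most $C2^{-j\beta}$, because $\psi_\ell$ is bounded below there.

Fix a complex ball $V\supset Q$. Take $D$ from (F2), and choose $\epsilon>0$ with $D^\epsilon<2^\beta$. On $V$, the Taylor polynomial of $m_j$ of degree $k=\lfloor\epsilon j\rfloor$ has error at most $C2^jC^k/k!=O(2^{-j})$. Applying (F2) to this polynomial gives $\sup_V|m_j|\le C(D^\epsilon2^{-\beta})^j$. So $\sum_jm_j$ converges locally uniformly on $\mathbb C^d$, and $m_{h_0}$ is entire.

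If (S) holds at $\ell$ and $\ell'$, then $m\psi_\ell=m'\psi_{\ell'}$ for nonzero entire functions $m,m'$. Choose a real unit vector $v$ with $m(\zeta v)\not\equiv0$. The meromorphic function $\Phi(\zeta)=m'(\zeta v)/m(\zeta v)$ equals $c\,\mathsf K_\nu(\ell|\zeta|)/\mathsf K_\nu(\ell'|\zeta|)$ for real $\zeta\ne0$, so it is even. Continuation from the positive axis gives $\Phi(\zeta)=c\,\mathsf K_\nu(\ell\zeta)/\mathsf K_\nu(\ell'\zeta)$ for $0\le\arg\zeta\le\pi$. In that sector $\mathsf K_\nu(\zeta)\sim\sqrt{\pi/(2\zeta)}\,e^{-\zeta}$ at infinity, so $\Phi(\zeta)\sim c'e^{-(\ell-\ell')\zeta}$. Evenness forces $\ell=\ell'$. ∎

### Proof of Theorem 2

Apply Lemma 1 with $t=n$. Since $A^*v_n=\mathcal K\,\mathbb E\{v_n(Z)q_Z\}$, Lemma 3 gives $h_0=\mathcal KF$ with $F\in L^2(\Omega)$. Lemma 7(d) then gives $\ell\in\Lambda(h_0)$.

*Part 1.* Let $\ell_1\ne\ell_2$ be compatible with $h$. Put $u_i=E_{\ell_i}h\in H^{2s}(\mathbb R^d)$, $D_i=(1-\ell_i^2\Delta)^s$ and $f=u_1-u_2$. By minimality, $D_iu_i$ vanishes outside $\overline\Omega$. The $D_i$ are differential operators and $f=0$ on $\Omega$, so $D_1f$ and $D_2f$ vanish on $\Omega$. Plancherel's identity gives, in $L^2(\mathbb R^d)$,
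$$\langle D_1f,D_2f\rangle=\langle D_1u_1,D_2f\rangle-\langle D_2u_2,D_1f\rangle=0.$$
Both symbols are positive, so $f=0$. Hence $D_1u_1=D_2u_1=0$ outside $\overline\Omega$. The polynomials $(1-\ell_1^2x)^s$ and $(1-\ell_2^2x)^s$ are coprime, so Bézout's identity gives $u_1=0$ there. Thus the zero extension of $h$ is $u_1\in H^{2s}(\mathbb R^d)$.

*Part 2.* Suppose $\Lambda(h)\cap(0,M]$ is infinite. By Lemma 7(a,b), $\Lambda(h)$ is the zero set of the real analytic map $\ell\mapsto\Gamma_\ell h$. Either this set accumulates at zero, or the map vanishes identically. In both cases there are $\ell_j\to0$ with $\partial_iE_{\ell_j}h=E_{\ell_j}\partial_ih$ for all $i$. Passing to the limit with Lemma 7(c) gives $\partial_i(h1_\Omega)=(\partial_ih)1_\Omega$ as distributions. So $h1_\Omega\in H^1(\mathbb R^d)$, and the trace of $h$ on $\partial\Omega$ is zero. Since $h$ is continuous, it vanishes there.

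*Part 3.* Let $p(\partial)$ be the operator. If $\ell\in\Lambda(h)$, Lemma 7(a) gives $p(\partial)E_\ell h=E_\ell\,p(\partial)h=0$. Since $p(i\xi)\ne0$ almost everywhere, the Fourier transform of $E_\ell h$ vanishes. Hence $h=0$. ∎

### Proof of Theorem 3

*Part 1.* Let $\hat\Sigma=\mathbb E_n(q_Z\otimes q_Z)$. By Lemma 4 and Markov's inequality, $\operatorname{tr}\{(\Sigma+n^{-4})^{-1}\hat\Sigma\}\le n$ with probability tending to one. On that event,
$$\hat\Sigma\preceq n(\Sigma+n^{-4}).\tag{6}$$
For each large $n$ we can therefore fix one sample on which (4), (6), the conclusion of Lemma 5 and $\|\hat h-h_0\|_2\le n^{-b}$ all hold.

Put $F_n=n^{-1}\sum_ic_iq_{Z_i}$, with the coefficients of Lemma 5. Then $\|\mathcal KF_n-h_0\|_\Omega\le Cn^{-2\theta}$, where $2\theta=\min(b,a/4,1)$. Lemma 3 gives $h_0=\mathcal KF$ with $\|F_n-F\|_\Omega\le Cn^{-\theta}$. By Cauchy–Schwarz and (6),
$$|\langle F_n,f\rangle_\Omega|\le C\sqrt n\,\langle f,\hat\Sigma f\rangle_\Omega^{1/2}\le Cn\|\mathcal Tf\|_2+Cn^{-1}\|f\|_\Omega.$$
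Consequently, for all $f\in\mathcal H$ and all large $n$,
$$|\langle h_0,f\rangle_{\mathcal H}|=|\langle F,f\rangle_\Omega|\le C\big(n\|Af\|_2+n^{-\theta}\|f\|_{\mathcal H}\big).$$
Take $f=f_x:=1\{A^*A\le x\}h_0$. This gives $\|f_x\|_{\mathcal H}\le C(n\sqrt x+n^{-\theta})$. Choosing $n\asymp x^{-1/(2+2\theta)}$ yields $\|f_x\|_{\mathcal H}^2\le Cx^{\theta/(1+\theta)}$ for small $x$. Hence $\int x^{-\beta}\,d\|f_x\|_{\mathcal H}^2<\infty$ for $\beta<\theta/(1+\theta)$, which is (S).

*Part 2.* By Hölder's inequality in the spectral representation, (S) implies $|\langle h_0,u\rangle_{\mathcal H}|\le C\|Au\|_2^\beta\|u\|_{\mathcal H}^{1-\beta}$. Apply Lemma 6 with $\epsilon_n=0$. ∎

### Proof of Corollary 1

For the kernel $K_0$ we have $h_0=A^*1$, so (S) holds with $\beta=1$. The function $h_0$ is strictly positive on $\overline\Omega$. By Theorem 1 or Theorem 2(1), (S) fails for every other member of the family. Apply Theorem 3. ∎

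### Proof of Theorem 4

All constants below are uniform over $\ell\in J$ and $\lambda$ satisfying (4). Work on the event of Lemma 5, and let $P$ be the projection of $n^{-1}\sum_ic_iq_{Z_i}$ onto $\mathcal P_{k_n}$. Then
$$\|\hat h-\mathcal KP\|_{\mathcal H}\le C(n^{-a/4}+n^{-1}),\qquad\|\mathcal KP\|_{\mathcal H}\le C.\tag{7}$$
Put $e=\mathcal KP-h_0$. Lemma 2 gives $\|P\|_\Omega\le Ck_n^{2\lceil s\rceil}$. By Lemma 7(d), (F3) and (F1),
$$\|e\|_{H^{2s+1/4}(\Omega)}\le C\big(1+\|P1_\Omega\|_{H^{1/4}(\mathbb R^d)}\big)\le Ck_n^{2\lceil s\rceil+2}.$$
On the other hand, Lemma 7 gives $\Gamma_\ell e=-\Gamma_\ell h_0$. The norm of $\Gamma_\ell h_0$ is continuous and positive on $J$. The maps $\Gamma_\ell$ are uniformly bounded on $H^{2s}(\Omega)$, so $\|e\|_{H^{2s}(\Omega)}\ge c$. The interpolation inequality in (F3) now gives
$$\|e\|_\Omega\ge c\,k_n^{-16s(\lceil s\rceil+1)}.$$
Since $k_n=n^{o(1)}$, the remainder in (7) is negligible. The lower bound on the density of $W$ completes the proof. ∎

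### Proof of Corollary 2

Let $K_X$ be the covariate kernel, let $\mathcal K$ refer to the Matérn factor, and put $\bar h=\mathbb E\{\phi(X)h(\cdot,X)\}$. The map $h\mapsto\bar h$ is bounded from the tensor product RKHS to $H^s(\Omega)$, and $\|\bar h\|_\Omega\le C\|h\|_2$. It sends $\mu(z)$ to $\kappa(x)\mathcal Kq_z$, where $\kappa(x)=\mathbb E\{\phi(X)K_X(X,x)\}$ is bounded.

Lemmas 1 and 5 do not use Assumption 1. Apply the map to the approximations that they provide, fixing one sample for each $n$ in the second case. The hypothesis of Lemma 3 then holds for $\bar h_0$, so $\ell\in\Lambda(\bar h_0)$.

In both special cases, $\phi$ can be chosen so that $\bar h_0\equiv1$. In the additive case, take $\mathbb E\phi=0$ and $\mathbb E(\phi g)=1$. Theorem 2(3) applies. ∎

### Proof of Theorem 5

Write $h_0=\Sigma^{\beta/2}h^*$. Then
$$|\langle h_0,u\rangle_\Omega|\le\|h^*\|_\Omega\,\|\mathcal Tu\|_2^\beta\,\|u\|_\Omega^{1-\beta}.\tag{8}$$
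Let $u$ be the residual of $h_0$ after projection onto $\mathcal P_k$. It satisfies $\|\mathcal Tu\|_2\le a_k\|u\|_\Omega$, so (8) gives $\|u\|_\Omega\le\|h^*\|_\Omega a_k^\beta$. This decays faster than every power of $k$. Summing over dyadic $k$ and using (F1) gives $\|h_0\|_{H^j(\Omega)}\le C_j\|h^*\|_\Omega$ for all $j$.

The form $b(u,v)=\langle u,v\rangle_{\mathcal H}-\langle u,v\rangle_\Omega$ is positive semidefinite. Lemma 7(c) gives $b(h_0,h_0)\le C\ell_n$, so $|b(h_0,u)|\le C\ell_n^{1/2}\|u\|_{\mathcal H}$. Together with (8), this verifies the inequality in Lemma 6 with $\epsilon_n=C\ell_n^{1/2}$. Its condition on the kernel holds because $K(w,w)=C\ell_n^{-d}$. Finally, $\|u\|_2\le C\|u\|_\Omega\le C\|u\|_{\mathcal H}$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 1.** *Under (S), for each $t\ge1$ there is $v_t$ with $\|v_t\|_2\le Ct$ and $\|h_0-A^*v_t\|_{\mathcal H}\le Ct^{-\beta}$.*

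*Proof.* Take $v_t=A\varphi(A^*A)h_0$ with $\varphi(x)=x^{-1}1\{x>t^{-2}\}$. Then $\|v_t\|_2\le t\|h_0\|_{\mathcal H}$ and $h_0-A^*v_t=1\{A^*A\le t^{-2}\}h_0$. ∎

**Lemma 2.** *Under Assumptions 1 and 2 there is $b_n=n^{o(1)}$ such that, for all $P\in\mathcal P_{k_n}$,*
$$\|P\|_\Omega\le b_n\|\mathcal KP\|_{\mathcal H},\qquad\|P\|_\Omega\le b_n^2\|\mathcal KP\|_\Omega.$$
*For Matérn kernels one can take $b_n=Ck_n^{2\lceil s\rceil}$, uniformly over compact sets of bandwidths.*

*Proof.* For Matérn kernels, $\|P\|_\Omega^2=\langle\mathcal KP,P\rangle_{\mathcal H}$, and (F1) gives $\|P\|_{\mathcal H}\le Ck_n^{2\lceil s\rceil}\|P\|_\Omega$.

For Gaussian kernels, write $P=\sum c_\gamma y^\gamma$ and put $f=Pe^{-|y|^2/2}$. Then $\langle\mathcal KP,f\rangle_{\mathcal H}\ge c\|P\|_\Omega^2$. Parseval's identity on the complex unit torus and (F2) give
$$\|f\|_{\mathcal H}^2=\sum\gamma!\,c_\gamma^2\le k_n!\,D^{2k_n+2}\|P\|_\Omega^2.$$
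The same $f$ works for rational quadratic kernels, whose spectral density dominates a multiple of a Gaussian one. This proves the first inequality. The second follows from $\|\mathcal KP\|_{\mathcal H}^2\le\|P\|_\Omega\|\mathcal KP\|_\Omega$. ∎

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $0<b\le1$. For all large $n$, let $F_n=\int q_z\,d\nu_n(z)$, where $\nu_n$ is a signed measure of total variation at most $Cn$. If $\|\mathcal KF_n-h\|_\Omega\le Cn^{-b}$, then $h=\mathcal KF$ for some $F\in L^2(\Omega)$, and $\|F_n-F\|_\Omega\le Cn^{-b/2}$.*

*Proof.* The projection $P_n$ of $F_n$ onto $\mathcal P_{k_n}$ satisfies $\|F_n-P_n\|_\Omega\le C/n$. For $n\le n'\le2n$, Lemma 2 gives
$$\|P_{n'}-P_n\|_\Omega\le Cb_{2n}^2n^{-b}\le Cn^{-b/2}.$$
Summing over dyadic blocks shows that $P_n$ converges at this rate to some $F$. By continuity, $\mathcal KF=h$. ∎

**Lemma 4.** *Under Assumptions 1 and 2, $N_n:=\operatorname{tr}\{\Sigma(\Sigma+n^{-4})^{-1}\}\le n^{o(1)}$.*

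*Proof.* The operator is dominated by both $I$ and $n^4\Sigma$. Its trace over $\mathcal P_{k_n}$ is at most $(k_n+1)^d$. Its trace over the orthogonal complement is at most $n^4a_{k_n}^2\le1$. ∎

**Lemma 5.** *Fix a continuous kernel and $a>0$. With probability $1-O(n^{-a/2})$, for every $\lambda$ satisfying (4) there are $c_1,\dots,c_n$ such that*
$$\|\hat h\|_{\mathcal H}\le C,\qquad\frac1n\sum_ic_i^2\le Cn,\qquad\Big\|\hat h-\frac1n\sum_ic_i\mu(Z_i)\Big\|_{\mathcal H}\le Cn^{-a/4}.$$
*For Matérn kernels this holds simultaneously over any compact set of bandwidths.*

*Proof.* Put $\zeta_i=R_iK(\cdot,W_i)-\mu(Z_i)$ and $\Xi=n^{-1}\sum_{i,j}\Pi_{ij}\langle\zeta_i,\zeta_j\rangle_{\mathcal H}$. Given the $Z_i$, the $\zeta_i$ are independent and centered, and so are the residuals at $h_0$. Hence $\Xi$ and $\hat L(h_0)$ have conditional means at most $C\operatorname{tr}\Pi/n$. By Markov's inequality, with the stated probability both are at most $n^{-a/2}\lambda$ for all $\lambda$ satisfying (4).

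Comparing $\hat h$ with $h_0$ in (1) then gives $\hat L(\hat h)+\lambda\|\hat h\|_{\mathcal H}^2\le C\lambda$. The first-order condition is
$$\lambda'\hat h=\frac1n\sum_i(\Pi\varepsilon_{\hat h})_i\{\mu(Z_i)+\zeta_i\},$$
where $\lambda'\ge\lambda$ includes the multiplier of the norm constraint. Put $c_i=(\Pi\varepsilon_{\hat h})_i/\lambda'$. Since $\Pi^2\preceq\Pi$, we have $n^{-1}\sum c_i^2\le\hat L(\hat h)/\lambda^2\le Cn$. By Cauchy–Schwarz,
$$\Big\|\frac1n\sum_ic_i\zeta_i\Big\|_{\mathcal H}^2\le\frac{\hat L(\hat h)\,\Xi}{\lambda^2}\le Cn^{-a/2}.$$

For uniformity, note that $\zeta_i$ represents the functional $u\mapsto R_iu(W_i)-\mathcal Tu(Z_i)$, which does not depend on $\ell$. Thus $\Xi=n^{-1}\sum_j\|\sum_i(\Pi^{1/2})_{ji}\zeta_i\|_{\mathcal H}^2$ is a sum of squared dual norms of fixed functionals. These norms are uniformly equivalent over compact sets of bandwidths, so the event at one bandwidth suffices. ∎

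**Lemma 6.** *Suppose Assumptions 1–3 hold, and use KRAS with $\lambda_{\mathcal G}=\delta_n^2=o(\lambda)$. The kernel may vary with $n$, provided $\|u\|_\Omega\le C\|u\|_{\mathcal H}$ and $\sup_wK(w,w)\le Cn^{1-a}\lambda$ for some $a>0$. Suppose that, for some $\beta\in(0,1]$ and all $u\in\mathcal H$,*
$$|\langle h_0,u\rangle_{\mathcal H}|\le C\|\mathcal Tu\|_2^\beta\|u\|_{\mathcal H}^{1-\beta}+\epsilon_n\|u\|_{\mathcal H}.$$
*Then $\|\mathcal T(\hat h-h_0)\|_2^2+\lambda\|\hat h-h_0\|_{\mathcal H}^2=O_p(\delta_n^2+\lambda^{1+\beta}+\lambda\epsilon_n^2)$.*

*Proof.* Let $Q(u)$ be the right side of (2) with $Ru(W)$ in place of $\varepsilon_h$. Choosing $g=\mathcal Tu$ gives
$$Q(u)\ge\mathbb E_n\big[\{2Ru(W)-\mathcal Tu(Z)\}\mathcal Tu(Z)\big]-C\lambda_{\mathcal G}\|u\|_{\mathcal H}^2.$$
The empirical mean has expectation $\|\mathcal Tu\|_2^2$. Uniformly in $u$, its deviation is at most $M_n(\|\mathcal Tu\|_2^2+n^{-4}\|u\|_\Omega^2)^{1/2}\|u\|_{\mathcal H}$, where $M_n$ is the Hilbert–Schmidt norm of
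$$(\mathbb E_n-\mathbb E)\big[(\Sigma+n^{-4})^{-1/2}q_Z\otimes\{2RK(\cdot,W)-\mu(Z)\}\big].$$
By Lemma 4, $\mathbb EM_n^2\le9\sup_wK(w,w)N_n/n=o(\lambda)$. Therefore $Q(u)\ge\frac12\|\mathcal Tu\|_2^2-o_p(\lambda)\|u\|_{\mathcal H}^2$ uniformly in $u$.

Now take $u=\hat h-h_0$. Since $\hat L(\hat h)\ge Q(u)/2-\hat L(h_0)$, optimality in (1) gives
$$Q(u)/2+\lambda\|u\|_{\mathcal H}^2\le2\hat L(h_0)+2\lambda|\langle h_0,u\rangle_{\mathcal H}|.$$
By (3), $\hat L(h_0)=O_p(\delta_n^2)$. Writing $U^2=\|\mathcal Tu\|_2^2+\lambda\|u\|_{\mathcal H}^2$, we obtain, with probability tending to one,
$$U^2\le O_p(\delta_n^2)+C\big(\lambda^{(1+\beta)/2}+\lambda^{1/2}\epsilon_n\big)U.$$
Solving this quadratic inequality proves the claim. ∎

**Lemma 7.** *Let $m=\lfloor s\rfloor$. For $h\in H^{s+m}(\Omega)$, define the vector of $L^2(\mathbb R^d)$ functions $\Gamma_\ell h=(\partial^\gamma E_\ell h-E_\ell\partial^\gamma h)_{|\gamma|\le m}$.*

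* *(a) $\ell\in\Lambda(h)$ if and only if $h\in H^{s+m}(\Omega)$ and $\Gamma_\ell h=0$.*
* *(b) The operators $E_\ell:H^s(\Omega)\to H^s(\mathbb R^d)$ are real analytic in $\ell>0$.*
* *(c) For $h\in H^s(\Omega)$, $E_\ell h\to h1_\Omega$ in $L^2(\mathbb R^d)$ as $\ell\to0$. If $h\in H^j(\Omega)$ for all $j$, then $\|E_\ell h\|_\ell^2\le\|h\|_\Omega^2+C\ell$ for $\ell\le1$.*
* *(d) For $F\in L^2(\Omega)$, $E_\ell\mathcal KF=(1-\ell^2\Delta)^{-s}(F1_\Omega)$, and hence $\ell\in\Lambda(\mathcal KF)$.*

*Proof.* Let $\mathcal N=\{f\in H^s(\mathbb R^d):f=0\text{ on }\Omega\}$. Then $E_\ell h$ is the unique extension of $h$ that is $\langle\cdot,\cdot\rangle_\ell$-orthogonal to $\mathcal N$. Test functions supported outside $\overline\Omega$ are dense in $\mathcal N$: dilate about a point of the convex set $\Omega$, then truncate and mollify.

(a) Suppose $u=E_\ell h\in H^{s+m}(\mathbb R^d)$. For such a test function $\varphi$ and $|\gamma|\le m$,
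$$\langle\partial^\gamma u,\varphi\rangle_\ell=(-1)^{|\gamma|}\langle u,\partial^\gamma\varphi\rangle_\ell=0.$$
So $\partial^\gamma u=E_\ell\partial^\gamma h$. Conversely, $\Gamma_\ell h=0$ places all these derivatives in $H^s(\mathbb R^d)$.

(b) Let $G_\ell$ be the Fourier multiplier $\{(1+\ell^2|\xi|^2)/(1+|\xi|^2)\}^s$. Its base is a convex combination of $1$ and $\ell^2$. Hence $G_\ell$ is coercive for $\ell>0$, and analytic in operator norm on $\operatorname{Re}\ell^2>0$. Let $P_{\mathcal N}$ be the $\langle\cdot,\cdot\rangle_1$-orthogonal projection onto $\mathcal N$. The claim follows from
$$E_\ell=E_1-(P_{\mathcal N}G_\ell|_{\mathcal N})^{-1}P_{\mathcal N}G_\ell E_1.$$

(c) Take smooth cutoffs $0\le\chi_t\le1$ that equal one on $\Omega$, vanish at distance more than $t$ from $\Omega$, and satisfy $|\partial^\gamma\chi_t|\le C_\gamma t^{-|\gamma|}$. For any extension $f\in H^s(\mathbb R^d)$ of $h$,
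$$\limsup_{\ell\to0}\|E_\ell h\|_{L^2}\le\lim_{\ell\to0}\|\chi_tf\|_\ell=\|\chi_tf\|_{L^2}.$$
The right side tends to $\|h\|_\Omega$ as $t\to0$. Since $E_\ell h=h$ on $\Omega$, the first claim follows.

For the second, put $r=\lceil s\rceil$ and choose $f$ with bounded derivatives up to order $r$. The layer of width $\ell$ around $\Omega$ has volume $O(\ell)$, so
$$\|E_\ell h\|_\ell^2\le\sum_{j=0}^r\binom rj\ell^{2j}\|\nabla^j(\chi_\ell f)\|_{L^2}^2\le\|h\|_\Omega^2+C\ell.$$

(d) The function $(1-\ell^2\Delta)^{-s}(F1_\Omega)$ extends $\mathcal KF$ and lies in $H^{2s}(\mathbb R^d)$. Its inner product with any $f\in\mathcal N$ is $\int_\Omega Ff=0$. ∎
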